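# Majority Data Can Replace All but Logarithmically Many Minority Samples in Separable Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax theory suggests that under class imbalance only the minority sample size matters, so that surplus majority data may be discarded. Its hard distributions, however, change with the sample size. We fix the distribution and determine, for every hypothesis class, how the balanced error can decay with $m$ majority and $n$ minority samples when the classes are separable. Up to terms exponentially small in $n$, exactly four rates occur: $e^{-n}$, $1/m$, $1/n$, and arbitrarily slow. A single combinatorial object decides between $1/m$ and $1/n$. We then show that the $1/n$ barrier is always temporary. For every class that is learnable at any rate, including every VC class, one algorithm has error at most $Ce^{-cn}$ in the limit $m\to\infty$ on every separable distribution. Thus $O(\log(1/\varepsilon))$ minority samples suffice for error $\varepsilon$, although already for halfplanes the number of majority samples required cannot be bounded in advance. Both gains disappear under arbitrary label noise and under group-covariate shift.

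## 1 Introduction

Classifiers are often trained on data in which one class is rare and evaluated with both classes weighted equally. The simplest response is to *undersample*: keep the $n$ minority samples and only $n$ of the $m$ majority samples. Chatterji, Haque and Hashimoto [CHH22] proved that this is minimax optimal for Lipschitz class-conditional densities, and concluded that any improvement must exploit further structure. Their experiments fix one dataset and plot accuracy as majority or minority samples are added.

A minimax theorem does not determine the shape of such plots, because it may use a different distribution at each sample size. Nor does a theorem about one model say which structure would help. This leads us to ask:

<p align="center"><em>On a fixed distribution, for which hypothesis classes can majority samples<br>take the place of minority samples, and to what extent?</em></p>

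We work in the universal learning model of Bousquet et al. [BHM+21]. One algorithm must handle all distributions, but the constants in its rate may depend on the distribution.

**Our contributions.** Table 1 summarizes our answer for separable classes.

| Regime | The class has | Undersampling | Any schedule $m=m(n)$ | Limit $m\to\infty$ |
|---|---|---|---|---|
| I | no Littlestone tree | $e^{-cn}$ | $e^{-cn}$ | $e^{-cn}$ |
| II | a Littlestone tree, no needle tree | $1/n$ | $1/m+e^{-cn}$ | $e^{-cn}$ |
| III | a needle tree, no VCL tree | $1/n$ | $1/n$ | $e^{-cn}$ |
| IV | a VCL tree | arbitrarily slow | arbitrarily slow | not classified |

**Table 1.** Optimal rates for the balanced error. Exponential terms are upper bounds, and the other rates are tight. The undersampling column is the trichotomy of [BHM+21]. The trees are defined in Section 3.2.

First, we prove an all-or-nothing law. Suppose some algorithm has error $o(1/n)$ on every separable distribution along a single schedule $m(n)$, however fast that schedule grows. Then another algorithm has error $O(1/m+e^{-cn})$ for all $m\ge n$. No class has an intermediate optimal rate such as $1/\sqrt{mn}$.

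Our main result is the last column. Regime III contains linear classifiers, and there undersampling is optimal along every schedule. Even so, on each fixed distribution, enough majority data drives the error down to $Ce^{-cn}$. The reason is that tuples of minority points lie in a set that is null for the majority distribution and can be recognized from majority data. With positive probability, a few minority points select a section of this set that separates the classes perfectly.

Finally, we delimit these gains. With arbitrary label noise, or under group-covariate shift at any overlap below one, even exact knowledge of the majority distribution does not improve the rate of undersampling in regimes II and III.

## 2 Related work

Guarantees for imbalanced classification are typically governed by the minority sample size [CHH22, APS23, XK26]. Owen [Owe07] studied the limit $m\to\infty$ for logistic regression. Kalan and Kpotufe [KK24] derived minimax rates for Neyman–Pearson classification over VC classes, including when one class distribution is known.

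Closest to our work is [BHM+21], which shows that the optimal universal rate from one i.i.d. realizable sample is exponential, linear or arbitrarily slow. Hanneke and Moran [HM26] treat the agnostic case. We take from [BHM+21] the use of infinite games to learn forbidden label patterns, and the voting scheme of Lemma A.2. Our lower bounds use their random branches and the Fatou argument of Antos and Lugosi [AL98].

Needle trees are a one-sided relative of the star sets and star trees of active learning [HY15, HKMV24]. Our predictor for regime II resembles the closure algorithm for positive examples [Nat87]. Universal rates for identifying languages from positive examples appear in [KMV25]. Gains that hold on every distribution but cannot be guaranteed in advance also occur in active learning [BHV10], though there they are not exponential for all VC classes. We calibrate scores as in conformal prediction [VGS05].

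## 3 Setting

### 3.1 Problem setup

Let $\mathcal X$ be a Polish space and $\mathcal H=\{h_\theta:\theta\in\Theta\}$ a class of maps $\mathcal X\to\{-1,+1\}$. As in [BHM+21], $\Theta$ is Polish, $(\theta,x)\mapsto h_\theta(x)$ is Borel, and algorithms are universally measurable. Algorithms may be randomized.

The learner receives $m$ points from $P_+$ with the majority label $+1$ and $n\le m$ points from $P_-$ with the minority label $-1$, all independent. The test distribution $P_{\mathsf{test}}$ is the equal mixture of the two labeled classes, so the risk is
$$R(f)=\tfrac12P_+(f=-1)+\tfrac12P_-(f=+1).$$
Write $\mathcal E(m,n)$ for the expected risk of an algorithm. We call
$$\mathcal E(\infty,n):=\limsup_{m\to\infty}\mathcal E(m,n)$$
its *plateau*. A *schedule* is any integer function $m(n)\ge n$. An *undersampling algorithm* uses only $n$ majority samples. Choosing by a fair coin between the $i$th majority and the $i$th minority sample gives i.i.d. draws from $P_{\mathsf{test}}$.

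A finite labeled sequence is *consistent* if some $h\in\mathcal H$ fits it. The pair $(P_+,P_-)$ is *separable* if samples of every size are almost surely consistent. This holds whenever $\inf_{h\in\mathcal H}R(h)=0$. Constants $C,c>0$ may depend on $\mathcal H$ and the distributions, but never on $m$ or $n$.

### 3.2 Types of trees

A type of tree specifies for each level $k\ge1$ a width $w_k$ and a set of patterns $\Sigma_k\subseteq\{-1,+1\}^{w_k}$.

- **Littlestone:** $w_k=1$, with both patterns.
- **Needle:** $w_k=k+1$, with the patterns that have exactly one entry $-1$.
- **VCL:** $w_k=k+1$, with all patterns.

A *tree* assigns a tuple in $\mathcal X^{w_k}$ to every $(\sigma_1,\dots,\sigma_{k-1})\in\Sigma_1\times\dots\times\Sigma_{k-1}$, for every $k$. A *branch* $(\sigma_1,\sigma_2,\dots)$ labels its level-$k$ tuple by $\sigma_k$. The class *has* the tree if every finite initial part of every branch is consistent. All our trees are infinite.

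A needle tree hides one minority point among ever more majority points, and does so forever. A VCL tree contains a needle tree. A needle tree yields a Littlestone tree: keep the first point of each tuple and one pattern for each of its labels. Hence the four regimes partition all classes. Classes of finite VC dimension have no VCL tree.

## 4 Lower bounds on universal rates

### 4.1 Label shift lower bounds

**Theorem 4.1.** *Fix any algorithm and any schedule $m(n)$. In each case below there is a separable pair for which the inequality holds for infinitely many $n$.*

*(a) If $\mathcal H$ has a Littlestone tree, then $\mathcal E(m(n),n)\ge 1/(2048\,m(n))$.*

*(b) If $\mathcal H$ has a needle tree, then $\mathcal E(m(n),n)\ge 1/(2048\,n)$.*

*(c) If $\mathcal H$ has a VCL tree and $r(n)\to0$ is any given positive sequence, then $\mathcal E(m(n),n)\ge r(n)$.*

The proof is in Appendix B.1. Part (a) with $m(n)=n$ shows that undersampling cannot beat $1/n$ outside regime I. Part (b) shows that, given a needle tree, no majority sample size fixed in advance does better.

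### 4.2 Label noise and group-covariate shift lower bounds

Under group-covariate shift, the two samples are labeled examples from a majority group $P_a$ and a minority group $P_b$ that share a labeling rule. The test distribution is their equal mixture, and their overlap is $1-\mathrm{TV}(P_a,P_b)$ [CHH22].

**Theorem 4.2.** *Suppose $\mathcal H$ has a Littlestone tree. Fix any algorithm, which may know the majority distribution exactly.*

*(a) For every $r(n)=o(n^{-1/2})$ there is a pair $(P_+,P_-)$, not necessarily separable, on which its expected risk exceeds $\inf_{h\in\mathcal H}R(h)$ by at least $r(n)$ for infinitely many $n$.*

*(b) For every $\tau<1$ there is a group-covariate shift, with overlap at least $\tau$ and almost surely consistent samples, on which its expected risk is at least $1/(2048n)$ for infinitely many $n$.*

We prove this in Appendix B.2. Without a VCL tree, undersampling matches both bounds. For (a), Hanneke and Moran [HM26] give a learner with excess risk $o(n^{-1/2})$ on every distribution. For (b), the proof of Theorem 5.1(c) below uses only consistent i.i.d. draws from the test distribution.

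## 5 Upper bounds on universal rates

Our estimators learn label patterns that never occur. A *filter* of a given type is a map $g:\mathcal X^{w_k}\to\Sigma_k$ for some $k$, and its width is $w=w_k$. Its failure probability is
$$e(g)=\mathbb P\big(g(x_1,\dots,x_w)=(y_1,\dots,y_w)\big),\qquad (x_i,y_i)\overset{\text{i.i.d.}}{\sim} P_{\mathsf{test}}.$$
The filter is *valid* if $e(g)=0$. Equivalently, $P_\sigma(g=\sigma)=0$ for every $\sigma$, where $P_\sigma=\bigotimes_iP_{\sigma_i}$.

Suppose $\mathcal H$ has no tree of a given type. Lemma A.1 then builds a *$t$-step filter* of that type from $2t^2$ draws from $P_{\mathsf{test}}$. It has width at most $t+2$, and it is valid with probability tending to one as $t\to\infty$.

### 5.1 Upper bounds for all sample sizes

**Committee estimator.** Let $N=\lfloor n/6\rfloor$. Use the first $3N$ points of each class to form three independent samples of size $N$ from $P_{\mathsf{test}}$. Let $Z$ be the remaining majority points.

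1. For each $t$ with $2t^2\le N$, build $\lfloor N/(2t^2)\rfloor$ independent $t$-step filters from the first sample.
2. For each filter, cut the second sample into blocks of its width. The filter *survives* if it fails on no block. The *committee* consists of all the $t$-step filters for the least $t$ at which at least $3/4$ of them survive. If there is no such $t$, output the constant $+1$.
3. Output the majority vote over the committee of the following predictors $f_g$.
   - *Littlestone filter:* $f_g=-g$.
   - *Needle filter:* $f_g(x)=+1$ if and only if $x$ and $w-1$ points of $Z$ with distinct indices can be arranged into a tuple on which $g$ puts its $-1$ at the position of $x$.
   - *VCL filter:* $f_g$ is a one-inclusion predictor trained on the third sample (Appendix C.1).

**Theorem 5.1.** *For every separable pair, the committee estimator of the corresponding type satisfies the following for all $m\ge n\ge1$.*

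*(a) If $\mathcal H$ has no Littlestone tree, then $\mathcal E(m,n)\le Ce^{-cn}$.*

*(b) If $\mathcal H$ has no needle tree, then $\mathcal E(m,n)\le C/m+Ce^{-cn}$.*

*(c) If $\mathcal H$ has no VCL tree, then $\mathcal E(m,n)\le C/n$.*

Parts (a) and (c) use undersampling algorithms and are due to [BHM+21]. We include them in the proof in Appendix C.1. Part (b) and Theorem 4.1(b) together give the all-or-nothing law. When $\log m=o(n)$, undersampling loses the entire imbalance ratio $m/n$ in regime II and only a constant in regime III.

### 5.2 Upper bounds on the plateau

Let $g$ be a VCL filter of width $w$. For $x,z\in\mathcal X^w$, let $x\circ_\sigma z$ have $i$th entry $x_i$ if $\sigma_i=-1$ and $z_i$ otherwise. Say that $z$ *refutes* $x$ if
$$g(x\circ_\sigma z)=\sigma\quad\text{for some }\sigma\in\{-1,+1\}^w.$$
In words, the filter rules out that $x$ consists of minority points and $z$ of majority points.

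**Scoring estimator.** Reserve $n$ majority points for building filters and $4^n$ more as *calibration points*. Let $M=\lfloor(m-n-4^n)/(2n+4)\rfloor$. If $M<1$, output the constant $+1$.

1. For each $t$ with $5t^2\le n$, form $\lfloor n/(5t^2)\rfloor$ disjoint batches with $5t^2$ points of each class. In each batch build a $t$-step VCL filter $g$, of width $w$ say, from the first $2t^2$ points of each class.
2. For each $j\in\{0,\dots,w-1\}$, let $u$ be the next $j$ minority points of the batch. Call $(g,u)$ a *candidate*.
3. For each candidate, form disjoint tuples $z^1,\dots,z^M\in\mathcal X^w$ and $v^1,\dots,v^M\in\mathcal X^{w-j-1}$ from the unreserved majority points. Define its score
$$s(x)=\frac1M\,\#\{l:(u,x,v^l)\text{ is refuted by none of }z^1,\dots,z^M\}.$$
4. Predict $-1$ at $x$ if and only if some candidate gives $x$ a strictly larger score than every calibration point.

**Theorem 5.2.** *Suppose $\mathcal H$ has no VCL tree. For every separable pair, the scoring estimator satisfies*
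$$\mathcal E(\infty,n)\le Ce^{-cn}\qquad\text{for all }n\ge1.$$
*This remains true if the minority training sample is drawn from $\lambda P_-+(1-\lambda)P'$, for any $\lambda\in(0,1]$ and any distribution $P'$. For $\lambda=1$, a single algorithm attains both this bound and the applicable bound of Theorem 5.1.*

The proof is in Appendix C.2. There is no conflict with Theorem 4.1(b), because the number of majority samples needed to approach the plateau depends on the distribution.

We can also say exactly when the exponential term is needed. Say that $\mathcal H$ has a *diffuse star* if there are a point $z$ and a distribution $\nu$ such that $(\nu,\frac12\delta_z+\frac12\delta_x)$ is separable for $\nu$-almost every $x$.

**Theorem 5.3.** *If $\mathcal H$ has no diffuse star, some algorithm has $\mathcal E(\infty,1)=0$ on every separable pair. If it has one, then for every algorithm there is a separable pair with $\mathcal E(\infty,n)\ge2^{-n}/5$ for infinitely many $n$.*

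So in regimes I–III the optimal plateau is either zero or exactly exponential. Our last result covers regime IV as well, and shows that the linear rate is never optimal once $P_+$ is known.

**Theorem 5.4.** *Fix any $\mathcal H$ and any $P_+$. Let $\mathcal E(n)$ denote the expected risk of an algorithm that knows $P_+$. Exactly one of the following holds.*

*(a) Some algorithm has $\mathcal E(n)\le Ce^{-cn}$ for every $P_-$ such that $(P_+,P_-)$ is separable.*

*(b) Every algorithm has $\limsup_n n\,\mathcal E(n)=\infty$ for some such $P_-$.*

These two theorems are proved in Appendices C.3 and C.4.

## 6 Minority sample dependence in examples

Each class below has finite VC dimension and, by binary search, a Littlestone tree. It therefore lies in regime II or III.

**Intervals: regime II.** Let the minority region be a union of at most $s\ge2$ closed intervals in $\mathbb R$. On a consistent sequence, a set $A$ of minority points that are pairwise separated by majority points has size at most $s$. Consider a needle node $x_1<\dots<x_w$ with $w>2s+2$. Some interval $(x_{l-1},x_{l+1})$ misses $A$, and labeling $x_l$ as minority enlarges $A$. This cannot continue forever, so there is no needle tree.

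Yet undersampling is *minimax* optimal here, for fixed $s$. Take $P_+$ uniform on $[0,1]$ and $P_-=(1-\frac1{2n})\delta_0+\frac1{2n}\delta_x$ with $x$ uniform. The point $x$ is unseen with probability at least $1/2$, so the average risk is at least $1/(8n)$ for every $m$. The minimax and fixed-distribution analyses thus give opposite advice.

**Linear classifiers: regime III.** Let the parameter $(a,b)$ label $x\in\mathbb R^2$ by $-1$ when $b\ge x_2-ax_1$. Points then correspond to nonvertical lines in the parameter plane. Given a nonempty open set $U$ of parameters, take a concave parabolic arc in $U$ and $w$ of its tangents. Just above each point of tangency there is an open subset of $U$ lying above that tangent and below all the others. Repeating inside these subsets gives a needle tree. Every VC class containing halfplanes is therefore in regime III.

**Boxes: the regime depends on which class is rare.** Let the *majority* region be an axis-parallel box in $\mathbb R^d$. At most $2d$ points of a tuple can each lie outside the bounding box of the rest, so this is regime II. Now let the *minority* region be $[0,a]\times[0,b]$. In any open set of corners $(a,b)$, choose $w$ points on a segment of slope $-1$. Corners slightly above and to the right of one of them single it out. Repeating gives a needle tree, so this is regime III.

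## 7 Discussion

The structure that lets an algorithm beat undersampling on separable data can be named exactly. A gain along a schedule fixed in advance requires the absence of a needle tree. An eventual exponential rate requires nothing beyond learnability at some rate. The Lipschitz model of [CHH22] allows the classes to overlap, and Theorem 4.2 extends its message to general hypothesis classes.

Our estimators are not computationally efficient. The classification along schedules does not resolve terms exponentially small in $n$, which matter in regime I and when $m$ is exponential in $n$. We also leave open whether the exponential rate of Theorem 5.4(a) can always be approached from finite majority samples in regime IV.

## Appendix A. Technical tools

Lemmas A.1 and A.2 adapt arguments of [BHM+21]. We use Gale–Stewart determinacy in the measurable form of their Theorem B.1:

> Two players alternate forever, the first choosing from Polish spaces and the second from countable sets. Suppose the second player's winning set is coanalytic and each of her wins is decided after finitely many moves. If the first player has no winning strategy, the second has a universally measurable one.

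The consistent sequences of any given length form an analytic set. Our constructions use only composition, countable operations and integration, which preserve universal measurability.

**Lemma A.1.** *Suppose $\mathcal H$ has no tree of a given type. For each $t\ge1$, one can build from $2t^2$ draws from $P_{\mathsf{test}}$ a filter $g_t$ of that type with width at most $t+2$. For every separable pair, $\mathbb P(g_t\text{ is valid})\to1$.*

*Proof.* Consider the game in whose $k$th round the first player shows a tuple in $\mathcal X^{w_k}$ and the second labels it by a pattern in $\Sigma_k$. The second player wins if the labeled history ever becomes inconsistent. This winning set is coanalytic. A winning strategy for the first player is a tree, so the second has a universally measurable winning strategy.

Start from the empty history, and let the current filter be the strategy's reply to the next move. In each step, draw a fresh labeled block of the current width. If the filter outputs the true labels of the block, append the block to the history. Let $g_t$ be the filter after $t$ steps. These steps use at most $\sum_{i\le t}(i+1)\le2t^2$ examples.

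The history follows the winning strategy and is almost surely always consistent. It therefore grows only finitely often. An invalid filter is replaced in each step with probability $e(g)>0$, so it is almost surely replaced eventually. Hence $g_t$ is almost surely valid for all large $t$. ∎

**Lemma A.2.** *In the setting of Lemma A.1, with probability at least $1-Ce^{-cN}$, the committee exists, its filters have width at most $C$, and at least $5/8$ of them are valid.*

*Proof.* Fix $t^*$ with $\mathbb P(g_{t^*}\text{ is valid})\ge7/8$. Fix $\varepsilon>0$ with $\mathbb P(0<e(g_t)\le\varepsilon)\le1/16$ for all $t\le t^*$. Outside an event of probability $Ce^{-cN}$, the following hold.

- At least $3/4$ of the $t^*$-step filters are valid, by Hoeffding's inequality.
- For each $t\le t^*$, at most $1/8$ of the $t$-step filters have $0<e(g)\le\varepsilon$, again by Hoeffding's inequality.
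- No filter with $t\le t^*$ and $e(g)>\varepsilon$ survives. There are at most $t^*N$ such filters, and each survives with probability at most $(1-\varepsilon)^{\lfloor N/(t^*+2)\rfloor}$.

Valid filters survive almost surely. The selected $t$ is thus at most $t^*$, and the valid fraction of the committee is at least $3/4-1/8$. ∎

**Lemma A.3.** *If $Y_i\in[0,1]$ are random variables with $\mathbb EY_i\ge a$ for all $i$, then $\limsup_iY_i\ge a$ with positive probability.*

*Proof.* The reverse Fatou lemma gives $\mathbb E\limsup_iY_i\ge a$. ∎

## Appendix B. Proofs of the lower bounds

Every point of a node takes both labels among that node's patterns, so it differs from all points at earlier levels of its branch. In each tree, fix an initial part of a branch containing a point $z_+$ labeled $+1$ and a point $z_-$ labeled $-1$. Continue this branch with independent uniform patterns.

### B.1 Proof of Theorem 4.1

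We use sample sizes $n_i$ and $m_i=m(n_i)$, masses $p_i$, and levels $k_1<k_2<\cdots$ beyond the fixed part. Write $W_i$ for the width of level $k_i$.

| Tree | $p_i$ | $W_i$ |
|---|---|---|
| Littlestone | $1/(32m_i)$ | $1$ |
| Needle | $1/(32n_i)$ | at least $32m_i$ |
| VCL | $64\,r(n_i)$ | at least $32m_i$ |

In each case $p_i\to0$ as $n_i\to\infty$. We can therefore choose $n_1<n_2<\cdots$ successively, and then the levels, so that
$$\sum_ip_i\le1,\qquad m_i\sum_{j>i}p_j\le\frac1{32},\qquad \frac{m_ip_i}{W_i}\le\frac1{32}.\tag{1}$$

Call the $l$th position of level $k_i$ on the branch *slot* $(i,l)$. A majority draw selects this slot with probability $p_i/W_i$. It returns the slot's point if that point is labeled $+1$. Otherwise, or if no slot is selected, it returns $z_+$.

For Littlestone and VCL trees, minority draws are defined in the same way with the signs reversed. For needle trees, a minority draw selects level $k_i$ with probability $p_i$ and returns its unique minority point. If no level is selected, it returns $z_-$.

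Every branch gives a separable pair, and the selections are independent of the branch. At sample sizes $(m_i,n_i)$, let $R_i\in[0,p_i]$ be the contribution of level $k_i$ to the risk. We claim that $\mathbb ER_i\ge p_i/32$.

*Littlestone and VCL trees.* Fix a slot $(i,l)$. By (1), with probability at least $7/8$ no draw selects it or any slot at a later level. On this event its label is uniform and independent of its point and of the data. It is then misclassified with probability $1/2$, at cost $p_i/(2W_i)$. Summing over $l$ gives $\mathbb ER_i\ge7p_i/32$.

*Needle trees.* Let $J$ be the position of the minority point at level $k_i$. Modify the data as follows. Majority draws selecting a slot $(i,l)$ return its point whatever its label. Minority draws selecting level $k_i$ return $z_-$. Draws selecting later levels return $z_+$ or $z_-$ according to their class.

The modified data and the points of level $k_i$ are jointly independent of $J$. By (1), the modified and true data differ with probability at most
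$$\frac{m_ip_i}{W_i}+n_ip_i+2m_i\sum_{j>i}p_j\le\frac18.$$
Consider the output on the modified data, using the same internal randomness. If it labels at least half of the level by $-1$, its majority errors cost at least $\frac12(W_i/2-1)p_i/W_i\ge p_i/8$. Otherwise it misses the minority point with probability at least $1/2$, at cost $p_i/2$. On the true data, therefore, $R_i\ge p_i/8$ with probability at least $3/8$. The claim follows.

Apply Lemma A.3 to $Y_i=\mathbb E[R_i\mid\text{branch}]/p_i$. Some branch has $\mathcal E(m_i,n_i)\ge p_i/64$ for infinitely many $i$, which proves all three parts. ∎

### B.2 Proof of Theorem 4.2

*(a)* Renumber the levels below the fixed part as $k=1,2,\dots$. Let $P_+$ put mass $1/4$ on each of $z_\pm$, and mass $4^{-k}$ on each of the $2^{k-1}$ nodes of level $k$, adding masses where points coincide. This distribution does not depend on the branch.

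Choose increasing $n_k$ such that $\gamma_k:=4^{-k}/(16\sqrt{n_k})\ge8r(n_k)$. For a branch $\sigma$ with points $x_k$, let
$$P_-=P_++\tfrac18(\delta_{z_-}-\delta_{z_+})+\sum_k\sigma_k\gamma_k(\delta_{z_-}-\delta_{x_k}).$$
This is a probability distribution. Since $\sum_k\gamma_k\le1/48$, the Bayes labels are $\pm1$ at $z_\pm$ and $\sigma_k$ at $x_k$, with ties elsewhere. So $\inf_{\mathcal H}R$ equals the Bayes risk, and an error at $x_k$ costs $\gamma_k/2$ in excess risk.

Let $P^{(k)}$ be $P_-$ with the terms of index $j\ge k$ omitted. Then
$$\chi^2(P_-\|P^{(k)})\le\sum_{j\ge k}4^j\gamma_j^2+4\Big(\sum_{j\ge k}\gamma_j\Big)^2\le\frac1{256n_k}.$$
By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, the $n_k$-fold products are within $1/16$ in total variation. Under $P^{(k)}$, the data and $x_k$ are jointly independent of $\sigma_k$. Under $P_-$, the algorithm therefore errs at $x_k$ with probability at least $7/16$ on average over branches. By Lemma A.3, on some branch this probability is at least $1/4$ for infinitely many $k$. The expected excess risk is then at least $\gamma_k/8\ge r(n_k)$.

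*(b)* Let $P_a$ be the point mass at $(z_+,+1)$, so that majority data are deterministic. Use the Littlestone parameters of Appendix B.1 with $m_i=n_i$, and also require $\sum_ip_i\le1-\tau$. Let $P_b$ put mass $p_i$ on the labeled point at level $k_i$ and the remaining mass on $(z_+,+1)$. The overlap is at least $\tau$.

With probability at least $7/8$, no draw comes from level $k_i$ or later. The label at level $k_i$ is then uniform and independent of its point and of the data. Hence $\mathbb ER_i\ge7p_i/32$, and Lemma A.3 finishes the proof as before. ∎

## Appendix C. Proofs of the upper bounds

### C.1 Proof of Theorem 5.1

Condition on a committee as in Lemma A.2. The complementary event contributes $Ce^{-cn}$. The third sample and $Z$ are independent of the committee. When the vote errs, at least $1/8$ of the committee consists of valid filters whose predictors err. By Markov's inequality, it suffices to bound $\mathbb ER(f_g)$ for a valid filter of width $w\le C$.

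*(a)* Validity says that $R(-g)=0$.

*(b)* Let $x\sim P_-$. Each tuple in the definition of $f_g(x)$ has law $P_\sigma$, where $\sigma$ has its $-1$ at the position of $x$. By validity, $g$ almost surely outputs this pattern on none of these finitely many tuples. So $f_g$ has no minority error.

Now let $x\sim P_+$, and consider the $|Z|+1$ i.i.d. points formed by $Z$ and $x$. Call an index *bad* if the predictor built from the other points labels it $-1$. If $w$ indices were bad, we could apply $g$ to their tuple, and the index receiving $-1$ would not be bad. So at most $w-1$ indices are bad. By exchangeability, the expected majority error is at most $(w-1)/(|Z|+1)\le2w/m$.

*(c)* List the $N$ training points and the test point in random order. Let $F\subseteq\{-1,+1\}^{N+1}$ consist of the labelings that disagree with $g$ on every $w$-tuple of distinct indices. Then $F$ has VC dimension less than $w$, and by validity it almost surely contains the true labeling.

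The one-inclusion theorem [HLW94] gives a rule for predicting each coordinate from the others that makes at most $\mathrm{VC}(F)$ leave-one-out errors on every member of $F$. Let $f_g$ use this rule. By exchangeability, $\mathbb ER(f_g)\le w/(N+1)$. ∎

### C.2 Proof of Theorem 5.2

For a VCL filter $g$ of width $w$, define
$$\pi(x)=P_+^w\{z:z\text{ refutes }x\},\qquad D=\{x\in\mathcal X^w:\pi(x)=0\}.$$
We first show that $D$ separates tuples of minority points from tuples of majority points. We then pass from tuples to single points.

**Lemma C.1.** *We have $P_+^w(D)=0$. If $g$ is valid, then $P_-^w(D)=1$.*

*Proof.* Let $F_\sigma(x)=P_+^w\{z:g(x\circ_\sigma z)=\sigma\}$, so that $\pi\ge F_\sigma$. For $X\sim P_+^w$, the variable $F_\sigma(X)$ is the conditional probability of $\{g(X)=\sigma\}$ given the coordinates $X_i$ with $\sigma_i=-1$. Consequently,
$$\mathbb P\big(g(X)=\sigma,\ F_\sigma(X)=0\big)=0.$$
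Summing over $\sigma$ gives $\pi(X)\ge F_{g(X)}(X)>0$ almost surely.

If instead $X\sim P_-^w$ and $Z\sim P_+^w$ are independent, then $X\circ_\sigma Z\sim P_\sigma$. For a valid filter, $Z$ therefore almost surely does not refute $X$. ∎

For $0\le j\le w$ and $u\in\mathcal X^j$, put
$$\phi_j(u)=P_+^{w-j}\{v:(u,v)\in D\}.$$
For $j<w$, call $(g,u)$ a *key* if $\phi_{j+1}(u,\cdot)$ is zero $P_+$-almost everywhere and positive $P_-$-almost everywhere.

**Lemma C.2.** *If $g$ is valid, there is $j<w$ such that $u\sim P_-^j$ gives a key with positive probability.*

*Proof.* By Lemma C.1, $\phi_0=0$, and $\phi_w=1$ almost surely under $P_-^w$. Let $j$ be the largest index with $P_-^j(\phi_j=0)>0$. Then $j<w$.

If $\phi_j(u)=0$, the identity $\phi_j(u)=\int\phi_{j+1}(u,x)\,dP_+(x)$ shows that $\phi_{j+1}(u,\cdot)$ vanishes $P_+$-almost everywhere. By maximality of $j$, we have $\phi_{j+1}>0$ almost surely under $P_-^{j+1}$. By Fubini's theorem, $P_-^j$-almost every $u$ with $\phi_j(u)=0$ therefore gives a key. ∎

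**Lemma C.3.** *Fix $n$ and a key $(g,u)$. As $M\to\infty$, a test point from $P_-$ scores above all calibration points with probability tending to one.*

*Proof.* Fix $x$, and let $\bar s(x)=M^{-1}\sum_l\mathbf 1\{(u,x,v^l)\in D\}$. A tuple in $D$ is almost surely refuted by no $z^l$. A tuple outside $D$ escapes refutation with probability $(1-\pi)^M$. Hence, by dominated convergence,
$$\mathbb E|s(x)-\bar s(x)|\le\int\mathbf 1\{\pi(u,x,v)>0\}\,(1-\pi(u,x,v))^M\,dP_+^{w-j-1}(v)\longrightarrow0.$$
By the law of large numbers, $s(x)\to\phi_{j+1}(u,x)$ in probability for every $x$.

By dominated convergence again, the same holds at any random point independent of the $z^l$ and $v^l$. So the test point's score converges in probability to an almost surely positive variable, while each of the $4^n$ calibration scores converges in probability to zero. ∎

**Proof of the theorem.** There are at most $\sum_{t\le n}(t+2)n/(5t^2)\le n^2$ candidates. For any candidate, a majority test point is exchangeable with the calibration points. It has the strictly largest score with probability at most $4^{-n}$. The expected majority error is therefore at most $n^24^{-n}$, for every $m$ and whatever the minority data.

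By Lemmas A.1 and C.2, there is $t$ such that a batch with $5t^2$ points of each class contains a key with some probability $p>0$. For this $t$ the batches are independent. Condition on all batches and apply Lemma C.3. The limit superior of the expected minority error as $m\to\infty$ is then at most $(1-p)^{\lfloor n/(5t^2)\rfloor}$. This proves the plateau bound.

Under contamination, all minority points of a batch come from $P_-$ with probability $\lambda^{5t^2}$. The same proof applies with $p\lambda^{5t^2}$ in place of $p$.

It remains to combine the two guarantees. In regimes I and II, Theorem 5.1 already implies the plateau bound. In regime III, run the scoring estimator on $\lfloor n/2\rfloor$ minority points, and let $\eta$ be its minority error. Accept its output if it labels all the other minority points correctly. Otherwise use the estimator of Theorem 5.1(c).

Accepted outputs contribute an exponentially small majority error. Their minority error contributes at most $\mathbb E[\eta(1-\eta)^{n/2}]\le\min\{2/n,\mathbb E\eta\}$. Rejection has probability at most $n\mathbb E\eta$, so the fallback contributes at most $\min\{C/n,n\mathbb E\eta\}$. Since $\limsup_m\mathbb E\eta\le Ce^{-cn}$, both bounds follow. ∎

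### C.3 Proof of Theorem 5.3

Suppose there is no diffuse star, and let $z$ be the single minority sample. Predict $-1$ at $x$ exactly when $(z,-1)$, $(x,-1)$ and the majority sample are jointly consistent. By separability, the minority error is almost surely zero.

Fix $z$ and $x$, and take an infinite majority sample. The event that this consistency holds for every $m$ is invariant under finite permutations. By the Hewitt–Savage law, it has probability zero or one. Let $B$ be the set of $x$ for which the probability is one. The expected majority error decreases to $P_+(B)$. If this were positive, $z$ and $\nu=P_+(\cdot\mid B)$ would form a diffuse star. So the limit is zero, and we integrate over $z$.

Conversely, let $(z,\nu)$ be a diffuse star. Take $P_+=\nu$ and $P_-=\frac12\delta_z+\frac12\delta_x$. With probability at least $2^{-n}$, all minority samples equal $z$. Given this event, the law of the output $f$ does not depend on $x$. Its conditional expected risk $a(m,n,x)$ thus satisfies
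$$\int a(m,n,x)\,d\nu(x)\ge\mathbb E\big[\tfrac12\nu(f=-1)+\tfrac14\nu(f=+1)\big]\ge\tfrac14.$$
Apply the reverse Fatou lemma in $m$ and Lemma A.3 in $n$. On a set of $x$ of positive $\nu$-measure, $\limsup_n\limsup_ma(m,n,x)\ge1/4$. Almost every such $x$ gives a separable pair with the claimed bound. ∎

### C.4 Proof of Theorem 5.4

We use a rank in the style of Cantor–Bendixson. Let $T^0$ be the set of finite tuples that, labeled $-1$, are almost surely consistent with majority samples of every size. The pair $(P_+,P_-)$ is separable exactly when all finite samples from $P_-$ almost surely lie in $T^0$. For countable ordinals, define
$$T^{\alpha+1}=\big\{u\in T^\alpha:P_+\{x:(u,x)\in T^\alpha\}>0\big\},$$
and take intersections at limits. By induction, each $T^\alpha$ is universally measurable and closed under permutations and subtuples.

For each $k\ge0$, the number $P_+^k(T^\alpha\cap\mathcal X^k)$ is nonincreasing in $\alpha$, so it drops at only countably many ordinals. Here $P_+^0$ is the unit mass on the empty tuple. Choose a countable $\alpha^*$ such that none of these numbers changes from $\alpha^*$ to $\alpha^*+1$. Let $K=T^{\alpha^*}$.

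*Case 1: $K$ is empty.* Each $u\in T^0$ has a rank $\operatorname{rk}(u)<\alpha^*$, the largest $\alpha$ with $u\in T^\alpha$. Extending a tuple cannot increase its rank. Given the minority sample $S$, predict $-1$ at $x$ exactly when $(S,x)\in T^{\operatorname{rk}(S)}$. The majority error is zero because $S\notin T^{\operatorname{rk}(S)+1}$.

Let $\alpha_0$ be the least rank that a $P_-$-sample of some size $j\ge1$ takes with positive probability, say $p$. There are countably many ranks, so all finite samples almost surely have rank at least $\alpha_0$. With probability at least $1-(1-p)^{\lfloor n/j\rfloor}$, some block of $S$ has rank $\alpha_0$. Then $\operatorname{rk}(S)=\alpha_0$, and the minority error is almost surely zero. This gives (a).

*Case 2: $K$ is nonempty.* Then $K$ contains the empty tuple. For $P_+^k$-almost every $k$-tuple $u\in K$, the set $K(u)=\{x:(u,x)\in K\}$ has positive measure. Draw successively
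$$X_{k+1}\sim P_+\big(\cdot\mid K(X_1,\dots,X_k)\big).$$
By induction this is almost surely well defined, and the law of $(X_1,\dots,X_k)$ is absolutely continuous with respect to $P_+^k$.

Split the indices $2,3,\dots$ into consecutive blocks $I_i$ of size $i$, and let $k_i=\max I_i$. By absolute continuity, there is $\varepsilon_i>0$ such that $(X_1,\dots,X_{k_i})$ lies in any set of $P_+^{k_i}$-measure at most $\varepsilon_i$ with probability at most $1/4$. Choose increasing $n_i$ with
$$\frac{i}{8n_i}\le\min\{\varepsilon_i,2^{-i}\},\qquad n_i\sum_{j>i}\frac j{8n_j}\le\frac18.$$
A draw from $P_-$ selects each index $l\in I_i$ with probability $1/(8n_i)$, selects index $1$ with the remaining probability, and returns the corresponding $X_l$. The pair is separable because $K\subseteq T^0$.

Fix an algorithm, the sample size $n_i$, and $l\in I_i$. With probability at least $3/4$, no draw selects $l$ or a later block. Given such selections and the algorithm's randomness, the output $f$ depends only on $(X_j)_{j\le k_i,\,j\ne l}$. By Fubini's theorem, the event
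$$\{f(X_l)=-1\ \text{ and }\ P_+(f=-1)\le\varepsilon_i\}$$
has $P_+^{k_i}$-measure at most $\varepsilon_i$, and hence probability at most $1/4$. So with probability at least $9/16$, either $X_l$ is misclassified or $P_+(f=-1)>\varepsilon_i$. Each misclassified $X_l$ costs $1/(16n_i)$, and the second alternative costs at least $i/(16n_i)$. Averaging over $l\in I_i$ gives
$$\mathbb E\min\{1,\,16n_iR(f)/i\}\ge9/16.$$
By Lemma A.3, some realization of $(X_l)$ has $n_i\mathcal E(n_i)\ge i/32$ for infinitely many $i$. This gives (b). The two alternatives clearly exclude each other. ∎

## References

[AL98] A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 1998.

[APS23] A. Aghbalou, F. Portier and A. Sabourin. Sharp error bounds for imbalanced classification: how many examples in the minority class? arXiv:2310.14826.

[BHM+21] O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. *STOC*, 2021. Full version: arXiv:2011.04483.

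[BHV10] M.-F. Balcan, S. Hanneke and J. W. Vaughan. The true sample complexity of active learning. *Machine Learning*, 2010.

[CHH22] N. S. Chatterji, S. Haque and T. Hashimoto. Undersampling is a minimax optimal robustness intervention in nonparametric classification. arXiv:2205.13094.

[HKMV24] S. Hanneke, A. Karbasi, S. Moran and G. Velegkas. Universal rates for active learning. *NeurIPS*, 2024.

[HLW94] D. Haussler, N. Littlestone and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

[HM26] S. Hanneke and S. Moran. A theory of universal agnostic learning. Preprint, 2026.

[HY15] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[KK24] M. M. Kalan and S. Kpotufe. Distribution-free rates in Neyman–Pearson classification. arXiv:2402.09560.

[KMV25] A. Kalavasis, A. Mehrotra and G. Velegkas. On the limits of language generation: trade-offs between hallucination and mode collapse. *STOC*, 2025.

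[Nat87] B. K. Natarajan. On learning Boolean functions. *STOC*, 1987.

[Owe07] A. B. Owen. Infinitely imbalanced logistic regression. *JMLR*, 2007.

[VGS05] V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[XK26] E. Xia and J. M. Klusowski. Classification imbalance as transfer learning. arXiv:2601.10630.
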